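\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Linear-Size Error-Correcting Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-correcting tournaments reduce $k$-class classification to $\Theta(k\log k)$ binary problems with a constant regret ratio. We show that $(1+\epsilon)k$ problems suffice, still with $O(\log k)$ computation per example. More precisely, for all $0\le r<k$, the best regret ratio of an importance-weighted tournament with $k-1+r$ comparators is $\log_2\frac{k}{r+1}+O(1)$.

We also determine the number of comparators per label needed, as $k\to\infty$, for the importance depth to be at most $3+s$ times the robustness. It is the value of a one-player gambling problem, and lies between $6/s^2$ and $1+6/s+6/s^2$.
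\end{abstract}

\section{Introduction}

A reduction from multiclass to binary classification predicts one of $k$ labels by combining binary classifiers. It has three costs: the computation per example, the number of classifiers that must be trained and stored, and the \emph{regret ratio}, which is the factor by which the multiclass regret can exceed the average binary regret.

Beygelzimer, Langford and Ravikumar~\cite{BLR} gave two reductions with $O(\log k)$ computation. The \emph{filter tree} is a single-elimination tournament on the labels, with one classifier for each game. It has $k-1$ classifiers and regret ratio $\lceil\log_2k\rceil$. The \emph{error-correcting tournament} eliminates a label only after $\Theta(\log k)$ defeats. It has regret ratio $5.5$, but $\Theta(k\log k)$ classifiers.

The extra factor matters when $k$ is large, and later work on logarithmic time prediction makes linear space an explicit requirement~\cite{Recall}. Other reductions with $O(k)$ predictors give guarantees of a different kind. Probabilistic output codes~\cite{SECOC} and conditional probability trees~\cite{CPT} bound the multiclass regret through the square root of a regression regret, and the analysis of the recall tree~\cite{Recall} assumes weak learning.

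The extra factor also looks unavoidable. Finding the best of $k$ players against $m-1$ lies takes $mk-1$ comparisons~\cite{RGL}, and a tournament has at least $\log_2k$ rounds, so tolerating errors in a constant fraction of the rounds requires $m=\Omega(\log k)$. This argument, however, gives every game the same importance, which a learning reduction need not do. Three questions follow.
\begin{enumerate}
\item Can a tournament have $O(k)$ classifiers, $O(\log k)$ computation and a constant regret ratio at the same time?
\item How much is gained by adding $r$ classifiers to the $k-1$ of the filter tree?
\item The analysis in \cite{BLR} bounds the regret ratio by the importance depth per unit of robustness, and approaches $3$ using more than $k^2$ classifiers. How many are needed to bring this quantity down to $3+s$?
\end{enumerate}
We answer all three. The answer to the first is yes. For large $k$, the ratio $5.5$ needs fewer than $4.4k$ classifiers. For the second, the best regret ratio with $k-1+r$ classifiers is
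\[
\log_2\frac{k}{r+1}+O(1)\qquad(0\le r<k).
\]
For the third, the number is $(g(s)+o(1))k$, where $g$ is defined by a gambling problem and satisfies
\[
\frac{6}{s^2}\le g(s)\le 1+\frac6s+\frac6{s^2}.
\]
Thus with $c$ classifiers per label and $k\to\infty$, the best importance depth is $3+\sqrt{6/c}+O(1/c)$ for large $c$.

The construction rests on letting the weight of a game depend on the record of its players. Each label must lose a total weight of $1$ to be eliminated, and may play only a bounded total weight. A label that keeps winning uses up its allowance without approaching elimination, so it moves to lighter games. A label that loses can afford heavier ones. Few labels win much more often than they lose, and so the average label plays only a constant number of games.

Spending more effort on the more successful candidates is a familiar way to save a logarithm under \emph{independent} noise, as in noisy maximum finding~\cite{Feige}, median elimination~\cite{EMM} and the budgeted challenges of~\cite{AW}. Our errors are adversarial. The adversarial constructions we know of use unweighted comparisons~\cite{RGL,DDPP,EMZ}, or vary the weights only in a final phase~\cite{BLR}. For example, the recent knockout trees of~\cite{EMZ} tolerate up to a third of the games on each path being manipulated, at a polynomial cost in size.

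\paragraph{Paper overview}
Section~\ref{sec:prelim} defines weighted tournaments. Section~\ref{sec:round} shows that choosing weights round by round cannot give linear size, which motivates the gambling problem analyzed in Section~\ref{sec:plans}. Section~\ref{sec:upper} turns a solution of that problem into a tournament and proves the upper bounds. Section~\ref{sec:lower} proves the matching lower bounds, one of which extends to reductions that are not pairwise.

\section{Preliminaries}\label{sec:prelim}

A \emph{tournament} on the labels $\{1,\dots,k\}$, $k\ge2$, is a sequence of games followed by the choice of a winner $\hat y$. Game $n$ has two distinct labels and a weight $w_n\ge0$, all determined by the earlier outcomes. We write $y_n^+$ for the label that wins it and $y_n^-$ for the label that loses it. A \emph{play} is a complete sequence of outcomes, and the \emph{size} is the largest number of games in a play.

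The \emph{load} is the largest total weight of the games of one label in one play. A tournament has \emph{importance depth} at most $\rho$ if it can always be finished by time $\rho$, when a game of weight $w$ lasts for time $w$, no label plays two games at once, and a game is determined by games that end before it starts. The load is at most the importance depth.

To use a tournament as a reduction, let a classifier $f_n$ decide game $n$ on each instance $x$. An example $(x,y)$ is passed to the learner of $f_n$, with importance $w_n$, when $y$ plays in game $n$ on $x$. Its binary label is the side on which $y$ plays. The number of classifiers, or comparators, is the size. Let $T(f)$ be the resulting multiclass classifier.

For a distribution $D$ over examples, write $p=D(\cdot\mid x)$ and $(z)_+=\max(z,0)$. The multiclass regret is $\reg(T(f),D)=\E_x[\max_yp(y)-p(\hat y)]$. The \emph{average binary regret} is
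\begin{equation}\label{eq:avg}
\reg(f,D')=\frac{\E_x\sum_nw_n\,(p(y_n^-)-p(y_n^+))_+}{\E_x\sum_nw_n\,(p(y_n^-)+p(y_n^+))},
\end{equation}
with $0/0=0$. As in~\cite{BLR}, this averages the regrets on the binary problems obtained by rejection sampling~\cite{Costing}, each in proportion to its expected importance. The \emph{regret ratio} is the least $R$ such that $\reg(T(f),D)\le R\,\reg(f,D')$ for all $D$ and $f$.

Call a tournament \emph{robust} if, for every play and every probability vector $p$,
\begin{equation}\label{eq:robust}
\max_yp(y)-p(\hat y)\le\sum_nw_n\,(p(y_n^-)-p(y_n^+))_+.
\end{equation}
By homogeneity, \eqref{eq:robust} then holds for all $p\ge0$. Scaling the weights does not change \eqref{eq:avg}, so the absence of a constant in \eqref{eq:robust} is a choice of unit. It corresponds to dividing the weights of an $m$-elimination tournament by $m$.

\begin{lemma}\label{lem:basic}
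The regret ratio of a robust tournament is at most its load. In every play, each label other than $\hat y$ loses games of total weight at least $1$.
\end{lemma}
\begin{proof}
The numerator of \eqref{eq:avg} is at least $\reg(T(f),D)$, and the denominator is at most the load. For the second claim, concentrate $p$ on the label in question.
\end{proof}

Let $N(k,\rho)$ be the least size of a robust tournament on $k$ labels with load at most $\rho$, or $\infty$ if there is none.

\section{Insufficiency of Round-by-Round Weights}\label{sec:round}

A natural first attempt is to play in rounds, with each label playing at most once per round, and to divide a constant total weight among the rounds in advance. No such division gives linear size.

\begin{theorem}
Fix $\rho,c\ge1$ and let $k$ be sufficiently large. Suppose that every game in round $i$ of a robust tournament has weight at most $\bar w_i$, where $\sum_i\bar w_i\le\rho$. Then its size exceeds $ck$.
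\end{theorem}
\begin{proof}
Let $\gamma_0=1$ and $\gamma_{j+1}=\min\{\gamma_j/2,\ 2^{-\rho/\gamma_j}/(8c)\}$. For some $j\le2\rho$, the values $\bar w_i$ in $[\gamma_{j+1},\gamma_j)$ sum to less than $1/2$.

At most $\rho/\gamma_j$ rounds have $\bar w_i\ge\gamma_j$. In one round an adversary can spare at least half of any given set of labels from defeat, so it can keep $k2^{-\rho/\gamma_j}$ labels from losing in any of these rounds. By Lemma~\ref{lem:basic}, all but one of them lose weight more than $1/2$ in games lighter than $\gamma_{j+1}$. The size is therefore at least $(k2^{-\rho/\gamma_j}-1)/(2\gamma_{j+1})$, which is at least $2ck$ for large $k$.
\end{proof}

\section{Staking Plans}\label{sec:plans}

We first consider the problem faced by a single label. A gambler has a \emph{life} $\ell$ and a \emph{budget} $b$, and bets on fair coins. A stake $w$ must satisfy $0\le w\le\min(\ell,b)$. Every bet reduces the budget by $w$, and a lost bet also reduces the life by $w$. A \emph{plan} assigns a stake to each \emph{record}, meaning each finite sequence of wins and losses. Its \emph{duration} $\tau$ is the number of bets until the life is $0$.

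The \emph{surplus} is $s=b-2\ell$. It rises by $w$ after a loss and falls by $w$ after a win, so it is a bounded martingale. Subscripts denote values after $n$ bets, and $w_n$ is the next stake. Let $V(\ell,s)$ be the infimum of $\E\tau$ over plans starting with life $\ell$ and surplus $s$. Since a game has two players, the quantity we need is
\[
g(s)=\tfrac12V(1,s).
\]

\subsection{Expected Duration}

\begin{theorem}\label{thm:plan} \emph{(Duration Bound)}
For $\ell,s>0$ and $u=\ell/s$,
\[
12u^2\le V(\ell,s)\le2+12u+12u^2.
\]
The upper bound holds for the plan that stakes, at current life $\ell$ and surplus $s$,
\begin{equation}\label{eq:rule}
w=\min\Bigl\{\ell,\ \frac{s^2}{6\ell+3s}\Bigr\}.
\end{equation}
\end{theorem}

Both bounds are proved by checking a candidate value function against a single bet, the method of Dubins and Savage~\cite{DS}. The lower bound also uses the following cruder estimate.

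\begin{lemma}\label{lem:crude}
Suppose a plan starts with $\ell>0$ and has $\E\tau<\infty$. Then the surplus is positive after every record, and $\E\tau\ge\ell^2/(3s^2)$.
\end{lemma}
\begin{proof}
We have $s_\tau=b_\tau\ge0$, so by optional stopping the surplus is nonnegative after every record. If the life is positive, a positive stake is eventually made with the surplus unchanged, and this bet may be won. Hence the surplus is positive. The bet that ends the life is a loss, which only raises the surplus. In particular, $w_n<s_n$ always.

Let $\sigma$ be the first $n$ with $\ell_n=0$ or $s_n\ge2s$. Then $0<s_\sigma<4s$ and $\E s_\sigma=s$, so
\[
\E\sum_{n<\sigma}w_n^2=\E s_\sigma^2-s^2\le3s^2.
\]
With probability at least $1/2$ we have $s_\sigma<2s$, and then the whole life has been lost. The expected total stake is twice the expected loss, so $\E\sum_{n<\sigma}w_n\ge\ell$. By Cauchy--Schwarz, $\ell^2\le3s^2\,\E\sigma\le 3s^2\,\E\tau$.
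\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Write $z=w/s$. A bet changes $u$ to $u'=(u-z)/(1+z)$ or $u'=u/(1-z)$, with equal probability.

For the upper bound, note that \eqref{eq:rule} has $z\le1/3$, so the surplus stays positive and the stakes are legal. Let $P(u)=u(u+1)$. Let $\Phi=2+12P(u)$ while the life is positive, and $\Phi=0$ afterwards. It suffices to show that each bet lowers $\Phi$ by at least $1$ in expectation.

If $w<\ell$, then $z(u+\frac12)=\frac16$ and $z^2P(u)=\frac1{36}-\frac{z^2}4$. Hence
\[
\E P(u')-P(u)=\frac{P(u)(3z^2-z^4)-z(u+\frac12)(1+z^2)+z^2}{(1-z^2)^2}
=-\frac{1-\frac23z^2-3z^4}{12(1-z^2)^2}\le-\frac1{12},
\]
where the inequality uses $z^2\le1/3$. If $w=\ell$, then $z=u\le1/(6u+3)$, so $u<1/4$. A loss ends the life, and a win gives $P(u')=u/(1-u)^2\le2P(u)$. The expected new value of $\Phi$ is at most $1+12P(u)=\Phi-1$.

For the lower bound, take any plan with $\E\tau<\infty$. By Lemma~\ref{lem:crude}, every bet has $z<1$, so
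\[
\E u'^2\ge\frac{u^2}2\Bigl(\frac1{(1+z)^2}+\frac1{(1-z)^2}\Bigr)-uz\ge u^2+3(uz)^2-uz\ge u^2-\frac1{12}.
\]
Summing over the bets made before $\min(\tau,n)$ gives $\E u_n^2\ge u_0^2-\E\tau/12$. Lemma~\ref{lem:crude}, applied after each record of length $n$, gives $\E u_n^2\le3\,\E(\tau-n)_+$, which tends to $0$. Thus $\E\tau\ge12u_0^2$.
\end{proof}

\subsection{Stability}

The construction needs a little spare budget, and the lower bound produces plans that do not quite finish. The next two lemmas show that neither affects the answer.

\begin{lemma}\label{lem:cont}
The function $g$ is nonincreasing and continuous on $(0,\infty)$.
\end{lemma}
\begin{proof}
A larger budget allows more plans, so $g$ is nonincreasing.

For continuity from the right, take plans with initial surplus $s+1/j$ and expected duration at most $2g(s+1/j)+1/j$. There are countably many records, so the stakes converge pointwise along a subsequence. The limit is a plan with initial surplus $s$. We have $\E\tau=\sum_h2^{-|h|}\I[\ell(h)>0]$, where $h$ ranges over records, and each life $\ell(h)$ is continuous in the stakes. Fatou's lemma gives $g(s)\le\lim_jg(s+1/j)$.

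For continuity from the left, take a plan with life $1$, surplus $s$ and $\E\tau<\infty$. Follow it for $n$ bets, then set half of the surplus aside and finish with \eqref{eq:rule}. Consider a record of length $n$ with positive life. The original plan has expected remaining duration at least $\max(1,12u_n^2)$. The new plan has at most $2+24u_n+48u_n^2\le14+60u_n^2$, which is at most $19$ times as much. So the new plan has expected duration at most $\E\tau+18\,\E(\tau-n)_+$.

The new plan always leaves $\delta=\min s_n/2$ of its budget unspent, where the minimum is over the $2^n$ records, and $\delta>0$ by Lemma~\ref{lem:crude}. It is therefore a plan for surplus $s-\delta$. Letting $n\to\infty$ gives $2\lim_{s'\uparrow s}g(s')\le\E\tau$, as required.
\end{proof}

\begin{lemma}\label{lem:unfinished}
Let $s>0$ and $0<\delta\le1$. For any plan with life $1$ and surplus $s$, and any bounded stopping time $\nu$,
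\[
2g(s+\delta)\le\E\nu+2\Pr[\ell_\nu>0]+700\,\E\ell_\nu/\delta^3.
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the first $n<\nu$ with $s_n-w_n<-\delta/2$, or $\nu$ if there is none. Then $s_\sigma\ge-\delta/2$. Let $A$ be the event that $\sigma<\nu$ and the bet $w_\sigma$ is won. Since $s_\nu\ge-2\ell_\nu$, optional stopping gives
\[
2\,\E\ell_\nu\ge-\E[s_\nu\I_A]=-\E[s_{\sigma+1}\I_A]\ge\tfrac\delta4\Pr[\sigma<\nu].
\]
Add $\delta$ to the budget, follow the plan until $\sigma$, and finish with \eqref{eq:rule}. The surplus at the switch is at least $\delta/2$. By Theorem~\ref{thm:plan}, the expected number of further bets is at most $2\cdot\I[\ell_\sigma>0]+72\ell_\sigma/\delta^2\le74/\delta^2$. The event $\sigma<\nu$ thus contributes at most $592\,\E\ell_\nu/\delta^3$ further bets in expectation, and the event $\sigma=\nu$ at most $2\Pr[\ell_\nu>0]+72\,\E\ell_\nu/\delta^2$.
\end{proof}

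\section{Linear-Size Tournaments}\label{sec:upper}

\subsection{Algorithm Description}

Fix $\epsilon\in(0,1)$ and a plan with life $1$, budget $B>2$ and $\E\tau<\infty$, such as \eqref{eq:rule}. The tournament has a qualifying phase, two bracket phases and a playoff. Almost all the games belong to the qualifying phase.

Every label starts with life $1$. Before the playoff, each game is between two labels of equal life, and the loser's life drops by the weight of the game. A label with life $0$ is out. These games form a fixed network, in which a comparator takes labels from two \emph{seats} and sends the winner and the loser to two new seats. The occupant of a seat depends on the outcomes, but its life and timing do not.

The seats with positive life at the end of a phase form a \emph{field}. A field has \emph{deadline} $\Delta$ if each of its seats is free by time $\Delta-2\ell$, where $\ell$ is the life of the seat. Seats become free at different times, so the phases overlap.

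\paragraph{Qualifying}
Let $h=\lfloor\frac12\log_2k\rfloor$. Divide the labels into blocks of $2^h$. The fewer than $2^h$ labels left over skip this phase. For $h$ steps, pair the labels in each block that have the same record and positive life. The weight of a game is the plan's stake for that record. After $i<h$ steps each record with positive life is shared by $2^{h-i}$ labels of the block, so there are no byes.

\medskip
The later phases use the following \emph{$m$-clock} on a field with deadline $\Delta$. Round each life up to a multiple of $1/m$, and say that a seat with life $1-i/m$ is at \emph{level} $i$. Games have weight $1/m$, and round $t=0,1,\dots$ starts at time $\Delta-2+(t+2)/m$. A seat at level $i$ had life more than $1-(i+1)/m$ before rounding, so it is free by the start of round $2i$. Below, $K$ is the number of seats in the incoming field, or $2$ if there is only one.

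\paragraph{Brackets}
Use the $m$-clock with $m=\lceil25\epsilon^{-2}\ln K\rceil$. A seat at level $i$ joins at the start of round $2i$. In each round, pair the seats present at each level, with one bye if their number is odd. Losers move to the next level, or are out if they were at level $m-1$. Continue until no games remain. We run this phase twice, the second time on the field left by the first.

\paragraph{Playoff}
Use the $M$-clock, where $M$ is the least power of two that is at least $(K^2+2)/\epsilon$. For $0\le j<M$, let $A_j$ be the set of labels that enter the playoff at level at most $j$. Hold one single-elimination tournament on each $A_j$, scheduled as in Lemma~\ref{lem:playoff}, and give \emph{chip} $j$ to its winner.

Then hold a final, in steps $i=0,\dots,\log_2M-1$. At the start of step $i$, the number of chips held by each label is a multiple of $2^i$. An even number of labels hold an odd multiple, because the total is $M$. Pair these labels in games of weight $2^i/M$, and let each loser hand $2^i$ chips to its opponent. Every holding is now a multiple of $2^{i+1}$. At the end one label has all the chips, and it is the winner.

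\medskip
The brackets are a form of the multiple elimination used in~\cite{DDPP,BLR}, and the doubling weights of the final come from~\cite{BLR}. Pairing by chip counts ensures that a label which has won several chips never plays two games at once.

\subsection{Tournament Analysis}

\begin{theorem}\label{thm:main} \emph{(Main Theorem)}
For all $s,\eta>0$ and all sufficiently large $k$, there is a robust tournament on $k$ labels with size at most $(g(s)+\eta)k$ and importance depth at most $3+s$. Its regret ratio is at most $3+s$, and its training and test computation is $O(\log k)$ per example, with a constant depending on $s$ and $\eta$.
\end{theorem}

Here a call to a classifier or learner takes unit time, and the network is built in advance. For the ratio $5.5$, Theorem~\ref{thm:plan} gives $g(2.5)\le4.36$. We record the consequence for nearly minimal size before turning to the proof.

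\begin{corollary}\label{cor:small}
There is an absolute constant $C$ such that, for all integers $0\le r<k$, some robust tournament of size at most $k-1+r$ has importance depth and regret ratio at most $\log_2\frac k{r+1}+C$, with $O(\log k)$ computation per example.
\end{corollary}
\begin{proof}
There is a constant $c\ge1$ such that any number $k'\ge1$ of labels has a robust tournament of size at most $c(k'-1)$ and importance depth at most $c$. For large $k'$ use Theorem~\ref{thm:main}, and otherwise use the filter tree.

Let $j=\lceil\log_2(ck/(r+1))\rceil$. Play $j$ rounds of single elimination with weight $1$, and then the tournament above on the $k'=\lceil k/2^j\rceil$ survivors. The size exceeds $k-1$ by at most $(c-1)(k'-1)<r+1$, and the importance depth is at most $j+c$. Some survivor $y$ is joined to the most likely label by a chain of wins in the first $j$ rounds. The terms of \eqref{eq:robust} along this chain sum to at least $\max p-p(y)$, and those of the second tournament sum to at least $p(y)-p(\hat y)$.
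\end{proof}

The theorem follows from four lemmas. The first gives robustness, and the others bound the cost of the phases.

\begin{lemma}\label{lem:robust} \emph{(Regret Bound)}
The tournament is robust, and the sets $A_j$ are nonempty.
\end{lemma}
\begin{proof}
We assign to each game $n$ a set $J_n\subseteq(0,1]$ of measure $w_n$. For $\theta\in(0,1]$, let $G_\theta$ be the digraph with an arc $y_n^+\to y_n^-$ for each game played so far with $\theta\in J_n$.

Before the playoff, a game between labels of life $\ell$ gets $J_n=(\ell-w_n,\ell]$. The invariant is that every label is reachable in $G_\theta$ from a label with life at least $\theta$. It holds initially, and rounding lives up preserves it. If a game takes the loser's life below $\theta$, then $\theta\in J_n$ and the winner's life is still at least $\theta$. So games preserve it too. Taking $\theta=1$ shows that $A_0$, and hence every $A_j$, is nonempty.

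Identify chip $j$ with the interval $(1-\frac{j+1}M,1-\frac jM]$, and assign this interval to each game of the tournament on $A_j$. For $\theta$ in chip $j$, the set $A_j$ consists of the labels with life at least $\theta$, so its winner reaches every label in $G_\theta$. Assign to each game of the final the union of the chips handed over in it. The holder of the chip containing $\theta$ then continues to reach every label in $G_\theta$.

At the end, each $G_\theta$ contains a path from $\hat y$ to the most likely label. Summing along the path gives
\[
\max_yp(y)-p(\hat y)\le\sum_{n:\,\theta\in J_n}(p(y_n^-)-p(y_n^+))_+,
\]
and integrating over $\theta$ gives \eqref{eq:robust}.
\end{proof}

\begin{lemma}\label{lem:qual} \emph{(Qualifying Bound)}
The qualifying phase has at most $k\,\E\tau/2$ games, and leaves a field of $o(k/\log k)$ seats with deadline $B$.
\end{lemma}
\begin{proof}
Exactly a fraction $\Pr[\tau>i]$ of each block has positive life after $i$ steps. The number of games is thus at most $\frac k2\sum_i\Pr[\tau>i]$. The field has at most $k\Pr[\tau>h]+\sqrt k$ seats, and $\Pr[\tau>h]=o(1/h)$ because $\E\tau<\infty$.

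Labels with the same record have played for the same time, so nobody waits. A seat with life $\ell$ and remaining budget $b$ is free at time $B-b$, and $b>2\ell$ by Lemma~\ref{lem:crude}.
\end{proof}

The next proof uses an exponential weighting of the levels, as is usual in games with lies~\cite{Berlekamp}. A similar estimate is derived in~\cite{BLR} for a fractional relaxation. Leaving one seat behind at each level removes the rounding error.

\begin{lemma}\label{lem:bracket} \emph{(Bracket Bound)}
On a field with deadline $\Delta$, a bracket phase has at most $mK$ games and $3m$ rounds. It leaves a field of at most $m$ seats with deadline $\Delta+\epsilon$.
\end{lemma}
\begin{proof}
Each game removes $1/m$ of life, which bounds the number of games.

Let $e_i(t)$ be the number of seats in excess of one that are present at level $i$ at the start of round $t$, with $e_i(t)=0$ for an empty level. Level $i$ plays $\lceil e_i(t)/2\rceil$ games in that round. Each lowers $e_i$ by one and raises $e_{i+1}$ by at most one.

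For $\lambda>0$, put $\alpha=e^{-2\lambda}$ and $\beta=(1+\alpha)/2$. The games of a round multiply $\sum_i\alpha^ie_i$ by at most $\beta$. A seat joining level $j$ in round $2j$ adds at most $\alpha^j\le\beta^{2j}$. Hence $\sum_i\alpha^ie_i(t)\le K\beta^t$. Since $\beta=e^{-\lambda}\cosh\lambda\le e^{-\lambda+\lambda^2/2}$, for all $j\le i$ we get
\[
e_j(t)\le K\exp\bigl(-\lambda(t-2i)+t\lambda^2/2\bigr).
\]
Let $d=\lceil\sqrt{7m\ln K}\rceil$. The choice of $m$ gives $d+2\le0.53\,\epsilon m+3\le\epsilon m$. Taking $t=2i+d\le3m$ and $\lambda=d/t$, we obtain $e_j(t)\le Ke^{-d^2/(6m)}<1$.

So at the start of round $2i+d$, each of the levels $0,\dots,i$ has at most one seat. No more seats join them, and they never play again. The seat left at level $i$, if there is one, is free by time $\Delta+(d+2)/m-2(1-i/m)$.
\end{proof}

\begin{lemma}\label{lem:playoff} \emph{(Playoff Bound)}
On a field with deadline $\Delta$, the playoff has $O(K^3/\epsilon)$ games and can be finished by time $\Delta+\epsilon+1$.
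\end{lemma}
\begin{proof}
There are at most $KM+K\log_2M$ games.

To hold $L$ single-elimination tournaments on one set $A$, we pipeline bubble passes. Place the labels on rungs $1,\dots,|A|$. A pass plays rung $q$ against rung $q+1$ for $q=1,\dots,|A|-1$ in turn, and puts the winner of each game on the higher rung. Schedule game $q$ of pass $i$, for $0\le i<L$, in round $2i+q-1$. Any two games sharing a rung then occur in different rounds, and in the same order as if the passes were run one after another. The $L$ passes take fewer than $2L+K$ rounds.

The sets $A_0\subseteq\dots\subseteq A_{M-1}$ form at most $K$ runs of equal sets. Number the runs $a=0,1,\dots$, and start run $a$ in round $2j+aK$ if its first set is $A_j$. By then its labels have entered the playoff and the previous run has ended. All runs end by round $2M+K^2$, which starts at time $\Delta+(K^2+2)/M\le\Delta+\epsilon$. The final takes time $(M-1)/M<1$.
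\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cont}, there are $\epsilon\in(0,\min(1,s/3))$ and a plan with life $1$ and budget $B=2+s-3\epsilon$ such that $\E\tau/2\le g(s)+\eta/2$. The resulting tournament is robust by Lemma~\ref{lem:robust}. By Lemmas~\ref{lem:qual}--\ref{lem:playoff}, it ends by time $B+3\epsilon+1=3+s$, and Lemma~\ref{lem:basic} bounds its regret ratio.

Qualifying has at most $(g(s)+\eta/2)k$ games. The first bracket phase has $O(\log k)\cdot o(k/\log k)=o(k)$ games and leaves $O(\log k)$ seats. The second has $O(\log k\log\log k)$ games and leaves $O(\log\log k)$ seats. The playoff has $O((\log\log k)^3)$ games. This proves the size bound.

The playoff can be run on the entering seats without knowing their occupants, in time $o(\log k)$. At test time, run it to find the winning seat, and trace that seat back through the network. One classifier call at each comparator tells us which input to follow, and every path has $O(\log k)$ comparators. At training time, trace the true label forward, and run the playoff if the label reaches it.
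\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that the size in Theorem~\ref{thm:main} is asymptotically exact. The bound applies to all adaptive tournaments, with no limit on computation, and needs only a limit on the load.

\begin{theorem}\label{thm:exact}
For all $s>0$, $0<\delta\le1$ and $k\ge2$,
\[
N(k,3+s)\ge(k-1)\,g(s+\delta)-350(3+s)/\delta^3.
\]
Consequently $N(k,3+s)/k\to g(s)$ and $N(k,3)/k\to\infty$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Take a robust tournament of size $N$ and load at most $3+s$. Let label $1$ win all its games, and decide every other game by a fair coin. By Lemma~\ref{lem:basic}, label $1$ is the winner, and each other label loses weight at least $1$.

Fix $y\ne1$, and let $\nu_y$ be the number of coin games that $y$ starts while its total loss is less than $1$. We claim that these games have total weight at most $2+s$. From the start of any one of them, consider the alternative play in which $y$ wins all its remaining games and label $1$ beats everyone else. There $y$ loses less than $1$, so it is the winner. Label $1$ must then lose weight at least $1$, all of it in later games against $y$. The load bound on $y$ in that play proves the claim.

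Use one sequence of coins for the successive coin games of $y$, and an independent sequence for the other coin games. Condition on the second sequence. Everything before the $(i+1)$st coin game of $y$, and the weight of that game, is then a function of the first $i$ coins of $y$. We obtain a plan with life $1$ and surplus $s$: in each of the first $\nu_y$ coin games, stake the smaller of its weight and the remaining life, and afterwards stake $0$. Moreover, $\nu_y$ is a bounded stopping time.

Let $\ell^y$ be the life of this plan at time $\nu_y$. The total loss of $y$ reaches $1$ using only these coin games and games against label $1$. So $\ell^y$ is at most the weight of the games between $y$ and $1$. Therefore
\[
\sum_{y\ne1}\ell^y\le3+s,\qquad\sum_{y\ne1}\bigl(\nu_y+2\cdot\I[\ell^y>0]\bigr)\le2N,
\]
where the second sum counts each game at most twice. Apply Lemma~\ref{lem:unfinished}, average over the conditioning and sum over $y$. This gives $2(k-1)g(s+\delta)\le2N+700(3+s)/\delta^3$.

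The first limit follows from Lemma~\ref{lem:cont} and Theorem~\ref{thm:main}. The second follows because $N(k,3)\ge N(k,3+s)$ and $g(s)\ge6/s^2$ for every $s>0$.
\end{proof}

The unit of load reserved for beating label $1$ is needed only because the tournament must name a single winner. Suppose that it may instead output a distribution $\pi$ over the labels, with $\E_{y\sim\pi}p(y)$ replacing $p(\hat y)$ in \eqref{eq:robust}.

\begin{corollary}
With randomized output, the least size of a robust tournament of load at most $2+s$ is $(g(s)+o(1))k$, for every $s>0$.
\end{corollary}
\begin{proof}
For the upper bound, omit the final and output the holder of a uniformly random chip. The integration in Lemma~\ref{lem:robust} proves robustness.

For the lower bound, each label $y$ loses weight at least $1-\pi(y)$. Fix $\gamma\in(0,1)$ and divide all weights by $1-\gamma$. The load is now at most $2+s'=(2+s)/(1-\gamma)$, and all but at most $1/\gamma$ labels lose weight at least $1$. Decide every game by a coin, and form plans with surplus $s'$ as above. Lemma~\ref{lem:unfinished} gives $2k\,g(s'+\delta)\le2N+702/(\gamma\delta^3)$. Let $k\to\infty$, and then $\gamma,\delta\to0$.
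\end{proof}

Our last bound matches Corollary~\ref{cor:small}, and part of it holds beyond tournaments. In a \emph{general reduction}, binary problem $n$ is a vector $a_n\in\mathbb R^k$ determined by the earlier predictions. An example with label $y$ gets binary label $\operatorname{sign}a_n(y)$ and importance $|a_n(y)|$. This covers output codes and label trees. A game is the case in which $a_n$ has one entry $w_n$, one entry $-w_n$, and zeros elsewhere. A prediction $o_n\in\{-1,1\}$ has regret $(-o_n\langle a_n,p\rangle)_+$, and robustness is defined by using these terms in \eqref{eq:robust}. The load is the maximum of $\sum_n|a_n(y)|$ over plays and labels.

\begin{theorem}\label{thm:log}
Let $0\le r<k$ and $H_0=\lceil\log_2\frac k{r+1}\rceil$.
\begin{enumerate}
\item[(a)] Every tournament of size at most $k-1+r$ has regret ratio at least $H_0$.
\item[(b)] Every robust general reduction with at most $k-1+r$ binary problems has load at least $H_0$.
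\end{enumerate}
\end{theorem}

For $r=0$, part (a) says that the balanced filter tree is exactly optimal. The adversary in the proof combines two classical ideas. It keeps many labels tied for the maximum, as in lower bounds for linear tests~\cite{Rabin}, and it favors labels with more wins, as in the lower bound for finding the second best player~\cite[Section~5.3.3]{Knuth}.

\begin{proof}
The adversary keeps a set $A$, initially containing all labels, and a list $v_1,v_2,\dots$ of the labels removed from $A$. Each label has a \emph{rank}, initially $0$. Zero vectors are answered arbitrarily. A problem $a\ne0$ is handled by the first rule that applies.
\begin{enumerate}
\item If $\sum_ya(y)\ne0$, answer with the sign of this sum.
\item If $a$ is nonzero on a removed label, let $v$ be the earliest such label in the list. Answer $-\operatorname{sign}a(v)$, and \emph{charge} $|a(v)|$ to $v$.
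\item Otherwise the support of $a$ consists of at least two labels of $A$. If some of them have $|a(y)|<1$, let $v$ have the least rank among those, and call the step \emph{light}. If not, let $v$ have the least rank in the support, and add one to the ranks of the rest of the support. In both cases remove $v$, answer $-\operatorname{sign}a(v)$, and charge $|a(v)|$ to $v$.
\end{enumerate}
The set $A$ is never empty. In each part we will verify the following:
\begin{equation}\label{eq:star}
\text{at the end, $|A|=1$ and every removed label has total charge at least $1$.}
\end{equation}
Given \eqref{eq:star}, rule 3 is used $k-1$ times. A label removed in a light step must be charged again under rule 2, so there are at most $r$ light steps. Let $H$ be the largest rank attained. The sum $\sum_{y\in A}2^{\operatorname{rank}(y)}$ starts at $k$ and ends at no more than $2^H$. It falls by at most $2^H$ in a light step, and does not fall in any other step. Hence $k\le(r+1)2^H$, so $H\ge H_0$. A label of rank $H$ has $\sum_n|a_n(y)|\ge H$.

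\medskip\noindent
{\bf Part (a).} Let $\mu$ be the least total weight lost by a label other than the winner, over all plays. Choose a play and a label $v$ attaining it. Let $x_1$ be an instance on which the true label is $v$ and the classifiers produce this play. If $\mu=0$, then $x_1$ alone shows that the regret ratio is infinite. Otherwise, scale the weights so that $\mu=1$.

In a tournament, the charge to a label is the weight it loses. Labels in $A$ lose nothing, so in the adversary's play $A=\{\hat y\}$ and \eqref{eq:star} holds. A label is never removed by an opponent of smaller rank, so $\hat y$ has rank $H$. Let $x_0$ be an instance on which the true label is $\hat y$ and the classifiers produce the adversary's play.

Give $x_1$ probability $\eta$ and $x_0$ probability $1-\eta$. The multiclass regret and the numerator of \eqref{eq:avg} both equal $\eta$, while the denominator is at least $(1-\eta)H$. Letting $\eta\to0$ shows that the regret ratio is at least $H$.

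\medskip\noindent
{\bf Part (b).} It remains to deduce \eqref{eq:star} from robustness. For a small $\delta>0$, let $q_i$ be the vector with $q_i(v_j)=1-\delta^j$ for $j\le i$, and all other entries $1$. A problem charged to $v_j$ has sum zero and vanishes on $v_1,\dots,v_{j-1}$. Thus, for small enough $\delta$, we have $o_n\langle a_n,q_i\rangle>0$ for problems handled by rule 1 or charged to one of $v_1,\dots,v_i$. For all other problems, $\langle a_n,q_i\rangle=0$.

First let $i$ be the length of the list, and add a sufficiently small $\gamma>0$ to the entry of $q_i$ at any $y\in A$. No prediction has regret, and $y$ is the unique maximum, so $y=\hat y$. Hence $A=\{\hat y\}$.

Now take any removed label $v_i$, and add a sufficiently small $\gamma>0$ to the entry of $q_{i-1}$ at $v_i$. The left side of \eqref{eq:robust} is $\gamma$. Only the problems charged to $v_i$ have regret, and each has regret $\gamma|a_n(v_i)|$. So the total charge to $v_i$ is at least $1$.
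\end{proof}

Theorem~\ref{thm:exact} concerns load and importance depth. These bound the regret ratio but can exceed it, so for the regret ratio itself our tradeoff is sharp only up to an additive constant. We also leave open whether part (a) of Theorem~\ref{thm:log} holds for general reductions.

\end{document}
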